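# Feasible Sets on Which the Aggregate Constraint-Shifting Homotopy Method Can Converge for Every Objective

Claude

*Autonomous unpublished manuscript*

We ask on which feasible sets the aggregate constraint-shifting homotopy can be set up so that, for every objective, it reaches the K-K-T set from almost every starting point. We consider analytic constraints in $n\ge3$ variables that satisfy the Mangasarian–Fromovitz condition, with a bounded inequality region and a connected feasible set. If there is at least one equality constraint, and the case of exactly one equality in five variables is excluded, the answer is topological: the feasible set must be simply connected, with torsion-free homology concentrated in even degrees. On such sets two redundant inequalities suffice. On all other sets every definable barrier–penalty homotopy, in a sense specified below, fails for some smooth objective and an open set of starting points.

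## 1. Introduction

Let $|\cdot|$ be the Euclidean norm, $B^k$ the closed unit ball of $R^k$, and $Vu$ the derivative of a function $u$ along a vector field $V$. We study the program
$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0\ (i=1,\dots,m),\qquad h(x)=0,\tag{1}$$
where $f\in C^3(R^n)$, $m\ge1$, and $g_i:R^n\to R$ and $h:R^n\to R^l$ are real analytic. Put
$$\bar g=\max_i g_i,\quad X=\{\bar g\le0\},\quad \Omega=X\cap\{h=0\},\quad \Omega^0=\Omega\cap\{\bar g<0\}.$$

Probability-one homotopies go back to Chow et al. [1]. In 1995, Feng and Yu [2] combined them with an interior point method under the normal cone condition, which confines the method to contractible feasible sets. In 2001, Yu et al. [3] replaced the inequalities by their aggregate function. In 2006, Yu and Shang [4] let the constraints move with the homotopy parameter, and Yang et al. [5] later included equalities. In 2020, Zhu and Liou [6] shifted a convex function into the aggregate function and stated that the resulting path converges without any cone condition.

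That statement needs a further hypothesis, as Example 1 shows. However, the example only shows that the convex function can be chosen badly. The user may choose this function and the parameters, and may also rewrite the constraints. We therefore ask: *for which feasible sets can these choices be made, once and for all, so that the method converges for every objective?*

Call a space **even** if each of its components is simply connected and its odd-degree homology vanishes over every field. For finite complexes, the second requirement means that the integral homology is free and lies in even degrees. Under assumptions (A1) and (A2) below, we prove the following.

* If $n\ge3$ and $\Omega$ is not even, no choice works. Neither does any other definable barrier family (Theorem 1). The constraints are not assumed generic.
* If $\Omega$ is even, $l\ge1$, and $(n,l)\ne(5,1)$, the homotopy of [6] works for a suitable convex quadratic after two redundant inequalities are appended (Theorem 2).

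Even-dimensional spheres, their products, and complex flag manifolds are even. Odd-dimensional spheres and tori are not. Nor is a regular neighbourhood of $S^2\vee S^3$, although it is simply connected and has the Euler characteristic of a ball.

The closest earlier work known to us is the classification of generic singularities of one-parameter programs by Jongen et al. [7] and its use in path following [8]. The singular points of the shift considered below correspond to their Type 4. Failures of particular interior methods were exhibited in [9], and convergence of definable central paths is studied in [10]. We know of no earlier characterization of the feasible sets. The orientation rule that we use is classical [11]. Lemma 6 borrows the idea of one-dimensional convex integration [12] and Powell's symmetric update [13].

Section 2 sets up the homotopy and collects the tools. Section 3 proves the characterization. Section 4 discusses path tracing and shows that the condition cannot be decided by an algorithm.

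## 2. Preliminaries

We assume the following.

(A1) $X$ is bounded, and $\Omega$ is nonempty and connected.

(A2) If $x\in\Omega$ and $\sum_{g_i(x)=0}\alpha_i\nabla g_i(x)+\nabla h(x)\beta=0$ with $\alpha\ge0$, then $\alpha=0$ and $\beta=0$.

In [6] only $\Omega$ is assumed bounded. Appending a large ball constraint then gives (A1).

The aggregate function $g(x,t)=t\ln\sum_i e^{g_i(x)/t}$ satisfies
$$\bar g\le g(\cdot,t)\le\bar g+t\ln m,\qquad \nabla_xg=\sum_i\tau_i\nabla g_i,\qquad \tau_i=\frac{e^{g_i/t}}{\sum_je^{g_j/t}}.$$
As $(x,t)\to(x^*,0)$, every limit of $\tau$ is supported on the indices with $g_i(x^*)=\bar g(x^*)$.

Let $\phi$ be convex and analytic, with $K=\{\phi<0\}$ nonempty and bounded. For $\theta\in(0,1)$ put
$$G(x,\mu)=\mu\phi(x)+(1-\mu)g(x,\theta\mu),\qquad G(x,0)=\bar g(x).$$
For $x^0\in K$ and $\eta>0$, equation (11) of [6] reads, after $y$ is rescaled by $\theta$,
$$\begin{pmatrix}(1-\mu)\,[\nabla f+y\nabla_xG+\nabla h\,z]+\mu(x-x^0)\\ yG+\mu\eta\\ h-\mu z\end{pmatrix}=0.\tag{2}$$

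We say that (2) **succeeds** if the path issuing from its unique solution at $\mu=1$ is regular and bounded, and $\mu\to0$ along it. Each limit point then gives a K-K-T point of (1), whose multipliers are limits of $y\tau_i$ and $z$. We call (2) **universally convergent** if, for every $f\in C^3$, it succeeds for almost every $x^0\in K$.

**Example 1.** Let $n\ge2$, $m=1$, $g_1=|x-2e_1|^2-1$, $h=x_n$, and $\phi=|x+2e_1|^2-1$. Assumptions (A1) and (A2) hold. For every $\theta$ we have $G(x,\frac12)=|x|^2+3>0$, so no path reaches $\mu=\frac12$.

Let $D$ be the component of $\{G<0,\ 0<\mu\le1\}$ containing $K\times\{1\}$. It lies in $(K\cup X)\times(0,1]$. Put
$$b(x,\mu)=-\mu\eta\ln(-G)+\frac{|h|^2}{2\mu}.\tag{3}$$
Eliminating $y$ and $z$ turns (2) into
$$F(x,\mu)=(1-\mu)\nabla_x(f+b)+\mu(x-x^0)=0,\qquad(x,\mu)\in D.\tag{4}$$
Write $\Gamma$ for the component of $F^{-1}(0)$ containing $(x^0,1)$.

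The negative result will cover (4) for much more general $b$. "Definable" refers to a fixed o-minimal expansion of the real field, such as $R_{\mathrm{an},\exp}$ [14].

**Definition.** A **barrier family** for $\Omega$ is a smooth definable function $b$, bounded below, on a bounded, connected, relatively open set $D\subset R^n\times(0,1]$ with $K=\{x:(x,1)\in D\}\ne\emptyset$, such that:

(B1) $b\to\infty$ at every point of $\bar D\setminus D$ outside $\Omega\times\{0\}$;

(B2) for some $\delta>0$ and some map $\psi:\Omega\to\Omega$ homotopic to the identity, $\psi(\Omega)\times(0,\delta]$ lies in $D$ and $b$ is bounded on it.

For $\mu<1$, equation (4) says $\nabla_x\Phi=0$, where
$$\Phi=f+b+\frac{\mu}{2(1-\mu)}|x-x^0|^2.$$
Put $A=\nabla_x^2\Phi$ and
$$v=\partial_\mu\nabla_x\Phi=\partial_\mu\nabla_xb+\frac{x-x^0}{(1-\mu)^2},\qquad Y=(\operatorname{adj}(A)v,\,-\det A).\tag{5}$$
Note that $v$ does not depend on $f$. The vector $Y$ is nonzero exactly when $[A\ \ v]$ has rank $n$, and it then spans the kernel of this matrix. Near $(x^0,1)$ the matrix $A$ is positive definite. Hence $Y$ orients a regular path $\Gamma$ away from its starting point.

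**Lemma 1.** *Assume (A1) and (A2). Near $\Omega$, the set $\{h=0\}$ is a manifold $Z$, with a smooth projection $\pi$ onto it. There are a smooth vector field $V$ near $\Omega$ and a smooth function $\rho$ on $Z$ such that:*

1. *$Vh=h$, the map $\pi$ carries $V$ to a field $V_0$ on $Z$, and $Vg_i>0$ on $\Omega\cap\{g_i=0\}$;*
2. *$S=\{\rho\le0\}\subset\Omega^0$, $V_0\rho\ge0$ on $\Omega$, and $V_0\rho>0$ on $\Omega\cap\{\rho\ge0\}$.*

*Consequently, the flow $\psi_t$ of $-V$ maps $\Omega$ into $\Omega^0$ for $t>0$, and $S$ is a compact manifold, possibly with boundary, that is a deformation retract of $\Omega$.*

*Proof.* By (A2) and the theorem of the alternative, $\nabla h$ has full rank on $\Omega$, and each point of $\Omega$ has a direction tangent to $Z$ in which all active $g_i$ have positive derivative. A partition of unity gives $V_0$. The pair $(\pi,h)$ gives product coordinates near $\Omega$, in which we set $V=(V_0,h)$.

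Choose $\beta>0$ with $V_0g_i\ge\beta$ on $\Omega\cap\{g_i\ge-3\beta\}$ for all $i$. Where $\bar g\ge-2\beta$, indices with $g_i<-3\beta$ have weight at most $e^{-\beta/t}$. Thus, for small $t$, we have $t\ln m<\beta/2$ and $V_0g(\cdot,t)>0$ on $\Omega\cap\{\bar g\ge-2\beta\}$. Take $\rho=\chi(g(\cdot,t)+\beta/2)$, where $\chi$ is smooth, nondecreasing, constant below $-\beta$, and the identity above $-\beta/2$. □

**Lemma 2.** *Assume (A1) and (A2). Either (2) never succeeds, or (3) is a barrier family. Whenever (2) succeeds, $b$ is bounded on $\Gamma$.*

*Proof.* On $\Gamma$ we have $b=-\mu\eta\ln(\mu\eta/y)+\mu|z|^2/2$, which is bounded above if $y$ and $z$ are bounded. Definability in $R_{\mathrm{an},\exp}$, the lower bound, and (B1) are immediate from (3).

If (2) succeeds once, there are points $(x^k,\mu_k)\in D$ tending to some $(x^*,0)$ with $x^*\in\Omega$. By Lemma 1, $VG>0$ at all zeros of $G$ near $\Omega\times\{0\}$. Hence, for large $k$, the curve $(\psi_t(x^k),\mu_k)$, $0\le t\le1$, stays in $D$. Moreover, $G<0$ on $U\times[0,\delta]$ for some $\delta>0$ and some connected neighbourhood $U$ of $\psi_1(\Omega)$. The connected set $U\times(0,\delta]$ thus meets $D$, and so lies in $D$. This gives (B2) with $\psi=\psi_1$. □

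We also use three known results. The first is Morse theory on a manifold with boundary, applied to the functions $\pm\mu$.

**Lemma 3** (see [15, 16]). *Let $P(x,\mu)$ be smooth and let $T=\{P\le c,\ \mu_-\le\mu\le\mu_+\}$ be compact, with slices $M_\mu$. Call a point of $T$ an event if $P=c$ and $\nabla_xP=0$ there. Suppose that all events lie on one level strictly between $\mu_-$ and $\mu_+$ and satisfy $P_\mu\det P_{xx}\ne0$. Up to homotopy, $T$ arises from $M_{\mu_+}$ by attaching one cell for each event with $P_\mu>0$, and from $M_{\mu_-}$ by attaching one cell for each event with $P_\mu<0$. The dimension of each cell is the index of $P_{xx}$.*

**Lemma 4** (Smale [17]; see also [18, Chapter VIII]). *Let $W$ be a compact simply connected manifold of dimension at least $6$, with nonempty, connected, simply connected boundary and free integral homology. Then $W$ has a handle decomposition with exactly $\operatorname{rank}H_k(W)$ handles of index $k$, for every $k$.*

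**Lemma 5** (see [14]). *Finitely many definable sets admit a common cell decomposition. Closures and definable images do not increase dimension. A definable function on an open set is continuous off a nowhere dense set. A smooth definable function on a definable manifold has finitely many critical values. A definable function of one variable is piecewise constant or strictly monotone, with finitely many pieces.*

## 3. Main Results

We first show that a path can be steered by prescribing Hessians along it. Let $O\subset R^n\times R$ be open and connected, and let $v:O\to R^n\setminus\{0\}$ be smooth. For $q\in O$ and symmetric $A$, define $Y(q,A)$ by (5). Call a smooth curve $(q(s),A(s))$ **admissible** if $Y(q,A)\ne0$ and $\dot q$ is a positive multiple of $Y(q,A)$. Since $v\ne0$, the $x$-component of an admissible curve is an immersion.

**Lemma 6.** *Let $n\ge3$. Any two germs of admissible curves are the initial and final germs of one admissible curve. Any sufficiently $C^1$-small smooth change of $q$ away from the ends can be made admissible by changing $A$ away from the ends.*

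*Proof.* Let $\mathcal R$ be the set of triples $(q,w,A)$ in which $w=(\xi,\nu)$ is a positive multiple of $Y(q,A)\ne0$. For any triple with $\xi\ne0$, put
$$r=-A\xi-\nu v(q),\qquad A^+=A+\frac{r\xi^T+\xi r^T}{|\xi|^2}-\frac{\langle r,\xi\rangle}{|\xi|^4}\xi\xi^T.$$
Then $A^+\xi+\nu v=0$, and $A^+=A$ on $\mathcal R$. Thus $A\mapsto A^+$ retracts an open neighbourhood $\mathcal N$ of $\mathcal R$ onto $\mathcal R$ without changing $(q,w)$. This proves the second assertion. For the first, it now suffices to find a $C^1$ curve $q$ and a continuous $A$ with the given germs and with $(q,\dot q,A)\in\mathcal N$, since we can then smooth and retract.

Each fibre $\mathcal R_q$ is path connected. Indeed, $Y(q,A)=0$ means that $A$ annihilates a line orthogonal to $v(q)$. These lines form an $(n-2)$-dimensional family, and each imposes $n$ linear conditions on $A$. So such matrices form an algebraic set of codimension at least two.

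Every $w$ with $\xi\ne0$ and $\nu\ne0$ occurs in $\mathcal R_q$. On a plane containing $\xi$ and $v$, let $A$ be a multiple of a reflection with $A\xi=-\nu v$. Since $n\ge3$, we can define $A$ on the orthogonal complement so that $\nu\det A<0$. Then $Y=-(\det A/\nu)\,w$.

Join the two base points by a polygon in $O$ whose edges have $\xi\ne0$ and $\nu\ne0$. After subdivision, each edge, together with a constant matrix, lies in $\mathcal N$. Retracting, we lift each edge to $\mathcal R$.

At each vertex $q$, including the two ends, join the incoming and outgoing triples by a path $(q,w(t),A(t))$, $0\le t\le1$, in $\mathcal R_q$. Insert the arc
$$q+\epsilon\int_0^{s/\epsilon}w(t)\,dt,\qquad0\le s\le\epsilon,$$
with matrices $A(s/\epsilon)$. At the last vertex, translate this arc so that it ends at $q$. Close the gaps by changing the edges by $O(\epsilon)$ in $C^1$, keeping their end velocities. For small $\epsilon$ the resulting triples lie in $\mathcal N$. □

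**Theorem 1.** *Assume (A1), (A2), and $n\ge3$, and suppose that $\Omega$ is not even. For every barrier family $b$ there are $f\in C^\infty(R^n)$ and a nonempty open set of points $x^0\in K$ for which $b$ is unbounded on $\Gamma$. In particular, (2) is not universally convergent for any $\phi,\theta,\eta$.*

*Proof.* The last assertion follows from the first and Lemma 2. For the first, we find an escaping branch for a linear objective and then steer $\Gamma$ onto it.

*Step 1: linear objectives.* For $p=(x^0,a)\in K\times R^n$, let $P$ be the function $\Phi$ with $f=\langle a,x\rangle$. Its domain $D^\circ=D\cap\{\mu<1\}$ is connected. Put $C_p=\{\nabla_xP=0\}$. Outside a definable set of parameters of dimension less than $2n$:

(a) $0$ is a regular value of both $\nabla_xP$ and $v$;

(b) $v\ne0$ on $C_p$;

(c) no point $(x^0,\mu,-a)$ lies in the closure of the graph of $\nabla_xb$.

Here (a) is Sard's theorem. A point $(x,\mu)$ violating (b) determines $p$, so such parameters form a set of dimension at most $n+1$. The closure in (c) also has dimension $n+1$.

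*Step 2: a branch along which $P$ increases.* Fix such a $p$, and let $c$ be large, in particular larger than all critical values of $P|_{C_p}$. On $C_p$, the derivative of $P$ along $Y$ is $-P_\mu\det P_{xx}$. It is nonzero on $C_p\cap\{P=c\}$. We claim that it is positive at some point of this set.

Suppose not, and put $M_\mu=\{x:(x,\mu)\in D^\circ,\ P(x,\mu)\le c\}$. For $\mu$ near $1$, this set contains $x^0$ and lies in a small ball on which $P(\cdot,\mu)$ is convex. It is therefore even.

By (B1), the set $\{P\le c\}$ is compact over each compact subinterval of $(0,1)$, and it has finitely many events there. By supposition, events with $P_\mu>0$ have even index and events with $P_\mu<0$ have odd index. In the notation of Lemma 3,
$$M_{\mu_+}\cup(\text{even cells})\ \simeq\ T\ \simeq\ M_{\mu_-}\cup(\text{odd cells}).$$
For odd $k$ and any field, the exact sequences of the pairs show that $H_k(M_{\mu_+})\to H_k(T)$ is onto and $H_k(M_{\mu_-})\to H_k(T)$ is injective. The same holds for fundamental groups of components, because no $1$-cells are attached on the left and no $2$-cells on the right. So if $M_{\mu_+}$ is even, then $T$ and $M_{\mu_-}$ are even. Hence $M_\mu$ is even for arbitrarily small $\mu$.

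The compact semianalytic set $\Omega$ is a retract of a neighbourhood. For small $\mu$, (B1) places $M_\mu$ in that neighbourhood, and (B2) gives $\psi(\Omega)\subset M_\mu$ because $c$ is large. Thus the identity of $\Omega$ factors through $M_\mu$ up to homotopy. This makes $\Omega$ even, a contradiction.

*Step 3: uniformity in $p$.* Apply cell decomposition to the set of $(p,c,x,\mu)$ with $(x,\mu)\in C_p$ and $P=c$. We obtain an open set $\mathcal U$ of parameters satisfying (a)–(c), a number $c_0$, and finitely many continuous definable maps $\gamma_j$. For $p\in\mathcal U$ and $c>c_0$, the value $c$ is regular for $P|_{C_p}$, and the points $\gamma_j(p,c)$ list $C_p\cap\{P=c\}$.

Bounded definable curves converge. So, for rational $r>0$, the number
$$N_{j,r}(p)=\inf\{c>c_0:\ \operatorname{diam}\gamma_j(p,[c,\infty))<r\}$$
is finite. It is definable in $p$. By Lemma 5 and Baire's theorem, we can fix $p=(x^0,a)\in\mathcal U$ at which every $N_{j,r}$ is continuous.

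Along each curve $\gamma_j(p',\cdot)$ with $p'\in\mathcal U$, we have $b\to\infty$. Otherwise the quadratic term of $P$ would tend to infinity along a sequence on which $b$ is bounded. Then $\mu\to1$, and the limit would lie in $D$ by (B1). Equation (4) would make that term $O(1-\mu)$, which is impossible.

By Step 2, there is a $j$ for which $Y$ points in the direction of increasing $c$ along $\gamma=\gamma_j(p,\cdot)$. Let $(x^*,\mu^*)$ be the limit of $\gamma$. It is not in $D$, so it is not $(x^0,1)$. If $x^*=x^0$ and $\mu^*<1$, then $\nabla_xb\to-a$ along $\gamma$, contrary to (c). Hence $x^*\ne x^0$.

*Step 4: the objective.* Let $\Gamma_0$ be a short initial arc of the path for the linear objective, and let $\Gamma_1=\gamma([c_1,\infty))$ with $c_1$ large. By (b) and monotonicity, the closures $\sigma_0,\sigma_1$ of their projections to $R^n$ are disjoint simple arcs.

By (a), the set $\{v=0\}$ is a curve, so $O=D^\circ\setminus\{v=0\}$ is connected. Lemma 6 joins the end of $\Gamma_0$ to the beginning of $\Gamma_1$ by an admissible curve $(q(s),A(s))$, $0\le s\le1$. Near both ends it follows $C_p$, with $A=P_{xx}$. Write $q=(x,\mu)$. Since $n\ge3$, general position lets us assume that $x(s)$ is embedded and meets $\sigma_0\cup\sigma_1$ only at its endpoints.

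Put $e(s)=-\nabla_xP(q(s))$ and $E(s)=A(s)-P_{xx}(q(s))$. Admissibility gives
$$\dot e=-P_{xx}\dot x-v\dot\mu=E\dot x.$$
In a tubular neighbourhood of the arc, define
$$f_1(x(s)+\zeta)=\int_0^s\langle e,\dot x\rangle\,ds'+\langle e(s),\zeta\rangle+\tfrac12\zeta^TE(s)\zeta,\qquad\zeta\perp\dot x(s).$$
On the arc, $\nabla f_1=e$. Also $\nabla^2f_1=E$, because these symmetric matrices agree on $\dot x$ and define the same form on $\dot x^\perp$.

The function $f_1$ is constant near each endpoint. Extend it by these constants to neighbourhoods of $\sigma_0$ and $\sigma_1$, and then to $R^n$ by a cutoff. For $f=\langle a,x\rangle+f_1$, the curve $\Gamma_0\cup q\cup\Gamma_1$ consists of regular zeros of $F$.

*Step 5: nearby starting points.* Choose a rational $r>0$ such that $f_1$ is constant within distance $3r$ of $x^*$, and choose $c_2>\max\{c_1,N_{j,r}(p)\}$. For $p'=(x',a)$ near $p$, continuity of $N_{j,r}$ and $\gamma_j$ shows that $\gamma_j(p',[c_2,\infty))$ projects into that ball. It therefore consists of zeros of (4) for the objective $f$ and the starting point $x'$.

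By the implicit function theorem, the compact regular arc from $(x^0,1)$ to $\gamma(c_2+1)$ persists for $x'$ near $x^0$, and the perturbed arc contains all zeros near $\gamma(c_2)$. In particular, it contains $\gamma_j(p',c_2)$. So the component of $(x',1)$ contains the whole branch, on which $b\to\infty$. □

We turn to the converse. Call $(x,\mu)$ a **singular point** of the shift if $0<\mu<1$, $G=0$, and $\nabla_xG=0$. Such points need not be excluded, provided that they have the right sign.

**Lemma 7.** *Assume (A1), (A2), and the following:*

(C1) *$G_\mu\det G_{xx}>0$ at every singular point;*

(C2) *at each point of $X\setminus\Omega$ there is a direction in which $|h|^2$ and all active $g_i$ have positive derivative.*

*Then (2) is universally convergent.*

*Proof.* Since $\partial F/\partial x^0=-\mu I$, the parametrized Sard theorem [1] makes $0$ a regular value of $F$ for almost every $x^0$. Then $\Gamma$ is a half-line, closed in $D$. Its limit set is a nonempty connected subset of $\bar D\setminus D$. Let $(x^*,\mu^*)$ belong to it.

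(i) Suppose $\mu^*=1$. Then $\phi(x^*)=0$, and (2) gives $(1-\mu)y\nabla_xG\to x^0-x^*$. Thus $\langle\nabla\phi(x^*),x^0-x^*\rangle\ge0$. By convexity this product is at most $\phi(x^0)<0$, a contradiction.

(ii) Suppose $0<\mu^*<1$. Then $y\to\infty$ while $y\nabla_xG$ stays bounded, so the point is singular. By (C1) it is a nondegenerate, hence isolated, zero of $(G,\nabla_xG)$. The whole path therefore converges to it. Marking values at the limit by a star, we have
$$A=yG_{xx}+\frac{(y\nabla_xG)(y\nabla_xG)^T}{\mu\eta}+O(1),\qquad\text{so}\quad A/y\to G^*_{xx}.$$
By (5) and (C1), $\dot\mu$ eventually has the sign of $-G_\mu^*$. Since $\mu\to\mu^*$, we get $G^*_\mu(\mu-\mu^*)>0$.

On the other hand, $\nabla_xG=O(1/y)$ gives $x-x^*=O(1/y+|\mu-\mu^*|)$. Expanding $G=-\mu\eta/y$ at the limit yields
$$\mu\eta/y+G_\mu^*(\mu-\mu^*)=o(1/y+|\mu-\mu^*|).$$
This is impossible, since both terms on the left are positive.

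(iii) Hence $\mu\to0$ along $\Gamma$. Suppose $|(y,z)|\to\infty$ along a sequence with $x\to x^*\in X$. Dividing the first equation of (2) by $|(y,z)|$ and passing to a subsequence gives
$$\alpha\sum_i\tau_i\nabla g_i(x^*)+\nabla h(x^*)\beta=0,\qquad\alpha\ge0,\quad(\alpha,\beta)\ne0.$$
If $\alpha>0$, then $G\to0$, so $\tau$ is supported on active indices. For $x^*\in\Omega$ the equation contradicts (A2). For $x^*\notin\Omega$, the relation $z=h/\mu$ makes $\beta$ a nonnegative multiple of $h(x^*)$, and the equation contradicts (C2). So the path is bounded. □

**Lemma 8.** *Let $S$ be a compact connected even manifold of dimension $d$. If $l\ge1$ and $(d,l)\ne(4,1)$, then $S\times B^l$, with corners rounded, has a handle decomposition in which all indices are even.*

*Proof.* Multiplication by $B^l$ preserves the indices of handles. If $d\le2$, then $S$ is a ball or the $2$-sphere. If $d=3$, its boundary is a nonempty union of spheres, so the Poincaré conjecture, proved by Perelman [19], makes $S$ a ball with finitely many open balls removed. All these manifolds are built from $0$- and $2$-handles.

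Let $d\ge4$, so that $d+l\ge6$. Define $S'\subset S$ as follows.

* If $\partial S$ is nonempty and connected, let $S'=S$.
* If $\partial S=\emptyset$, then $d$ is even. Remove an open ball, and put $k=d$.
* If $\partial S$ has $r\ge2$ components, then $H_{d-1}(S)\cong H^1(S,\partial S)\cong\mathbb Z^{r-1}$, so $k=d-1$ is even. Remove tubular neighbourhoods of $r-1$ disjoint arcs joining one boundary component to the others.

In each case $S'$ is simply connected with nonempty connected boundary. In the last two cases $S$ arises from $S'$ by attaching $k$-handles. The map $H_k(S)\to H_k(S,S')$ is then an isomorphism, as one sees from the fundamental class or from the classes of the boundary components. The exact sequence of the pair shows that $S'$ is even.

By van Kampen's theorem,
$$\partial(S'\times B^l)=(S'\times S^{l-1})\cup(\partial S'\times B^l)$$
is connected and simply connected. Apply Lemma 4 to $S'\times B^l$ and reattach the $k$-handles. □

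**Theorem 2.** *Assume (A1), (A2), $l\ge1$, and $(n,l)\ne(5,1)$, and suppose that $\Omega$ is even. There are $\delta,\epsilon>0$, a polynomial $Q$, and a function $\phi=|x-\hat x|^2-r^2$ with the following property. The constraints*
$$g_{m+1}=|h|^2-\delta\le0,\qquad g_{m+2}=-\epsilon Q\le0$$
*hold strictly on $\Omega$, and after they are appended, (2) is universally convergent for all sufficiently small $\theta$ and all $\eta>0$.*

*Proof.* Use the objects of Lemma 1. For small $\delta$, the set $X'=X\cap\{|h|^2\le\delta\}$ lies in the domain of $V$, and
$$Vg_i>0\quad\text{on }X'\cap\{g_i=0\},\qquad i\le m+1.\tag{6}$$
For large $L$, the set $W=\{\rho\circ\pi+L|h|^2\le0\}$ is a copy of $S\times B^l$ with rounded corners, on which $g_1,\dots,g_{m+1}$ are negative. The field $V$ points strictly outward on $\partial W$, since $V_0\rho+2L|h|^2>0$ there.

The points whose $\psi_t$-trajectories enter $\operatorname{int}W$ form an open set containing $\Omega$. Every trajectory from $X'$ stays in $X'$ by (6) and approaches $\Omega$, so it too enters $\operatorname{int}W$.

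Lemma 8 gives a Morse function $u$ on $W$ with only even indices and with $\partial W$ as its regular top level. Adjust it in a collar and extend it to a neighbourhood of $X'$ by the time needed to reach $W$. Then
$$\det\nabla^2u>0\ \text{ on }W\cap\{\nabla u=0\},\qquad Vu>0\ \text{ on }N=X'\setminus\operatorname{int}W.\tag{7}$$

As $W$ is connected and there are no $1$-handles, $u$ has a single local minimum $\hat x$. By the Morse lemma, after a diffeomorphism supported near $\hat x$ and the addition of a constant, $u$ equals $\phi=|x-\hat x|^2-r^2$ near a small ball $\bar K\subset\operatorname{int}W$ and is positive on $X'\setminus\bar K$. So $\phi/u$ is smooth and positive near $X'$. Let $Q$ be a polynomial close to it in $C^2$, and replace $u$ by $\phi/Q$. Conditions (7) persist.

Fix $\epsilon$ so small that $-\epsilon Q>\max_{i\le m+1}g_i$ on $W$ and that, on $N$,
$$Vg_i+\lambda V\phi>0\quad\text{whenever}\quad i\le m+1,\ \ g_i\ge-\epsilon Q,\ \ 0\le\lambda\le\epsilon Q/\phi.\tag{8}$$
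This is possible by (6) and compactness, since $\phi>0$ on $N$.

The enlarged system has inequality region $X'$ and satisfies (A1) and (A2). The field $V$ gives (C2). It remains to prove (C1) for small $\theta$. Outside $X'$ we have $G>0$, so singular points lie over $W$ or $N$.

*Points over $W$.* Here $g_{m+2}$ exceeds the other constraints by a fixed gap $\kappa>0$. The difference $g(x,t)-g_{m+2}(x)$ and its derivatives up to order two are $O(t^{-3}e^{-\kappa/t})$. As $\theta\to0$, the function $G$ therefore converges on $W\times(0,1]$, uniformly with two derivatives, to
$$G^0=Q\,[\mu u-(1-\mu)\epsilon].$$
At a zero of $(G^0,\nabla_xG^0)$ in $W\times[0,1]$ we have $\mu>0$, $u\ge0$, and $\nabla u=0$. There
$$G^0_\mu=Q(u+\epsilon)>0,\qquad G^0_{xx}=\mu Q\nabla^2u.$$
By (7) and compactness, (C1) holds over $W$ for small $\theta$.

*Points over $N$.* Suppose there are singular points over $N$ for a sequence $\theta\to0$. Pass to a subsequence along which their $x$-components and weights converge, to $x$ and $\tau$. Let $M=\max_{i\le m+2}g_i(x)\in[-\epsilon Q(x),0]$. The equation $G=0$ gives $\mu/(1-\mu)\to\lambda=-M/\phi(x)$. The equation $\nabla_xG=0$ then gives
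$$\sum_{i:\,g_i(x)=M}\tau_i\,(Vg_i+\lambda V\phi)=0.$$
The brackets with $i\le m+1$ are positive by (8). If $i=m+2$ occurs, then $\lambda=\epsilon Q/\phi$, and its bracket equals $\epsilon Q^2Vu/\phi>0$. This is a contradiction.

Thus (C1) holds for small $\theta$, and Lemma 7 applies. □

Theorems 1 and 2 together answer our question.

**Theorem 3.** *Assume (A1), (A2), $n\ge3$, $l\ge1$, and $(n,l)\ne(5,1)$. The following are equivalent:*

1. *$\Omega$ is simply connected, and its integral homology is free and concentrated in even degrees.*
2. *After two redundant analytic inequalities are appended, (2) is universally convergent for some $\phi,\theta,\eta$.*
3. *For some analytic description of $\Omega\subset R^n$ satisfying (A1) and (A2), (2) is universally convergent for some $\phi,\theta,\eta$.*

For $l=0$ and for $(n,l)=(5,1)$, evenness remains necessary when $n\ge3$. In these cases we obtain sufficiency only after adding one or two variables constrained to be zero. We make no claim of necessity for $n=2$.

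## 4. Numerical Algorithm

The redundant constraints of Theorem 2 enter only through the aggregate function, so system (2) keeps its size. They are inactive on $\Omega$, so the K-K-T points are unchanged. For $\mu<1$, the path parametrized by arc length solves
$$(\dot x,\dot\mu)=Y/|Y|,$$
and it can be traced by a predictor–corrector method [11]. The method must be able to pass turning points of $\mu$. Sometimes Lemma 7 applies with no added constraints.

**Example 2.** Let $n\ge3$, $l=0$, $m=1$, $g_1=(|x|^2-1)(|x|^2-4)$, and $\phi=|x|^2-4$. Then $\Omega$ is the shell $1\le|x|\le2$, and
$$G=(|x|^2-4)\,[\mu+(1-\mu)(|x|^2-1)].$$
The only singular point is $(0,\frac12)$, where the cavity opens. There $G_\mu\det G_{xx}=-8(-4)^n$. For odd $n$, Lemma 7 gives universal convergence. For even $n$, Theorem 1 excludes it for every $\phi$ and every analytic description satisfying (A1) and (A2).

In general our proof gives no bound on the degree of $Q$, and the two cases cannot be told apart mechanically.

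**Corollary.** *No algorithm decides, from rational polynomial constraints with $n=6$ and $m=l=1$ satisfying (A1) and (A2), whether the conditions of Theorem 3 hold.*

*Proof.* From a finite group presentation, construct a connected finite simplicial $2$-complex with that fundamental group. It is even exactly when the group is trivial.

The complex embeds in $R^5$. Approximating a defining function of a smooth regular neighbourhood gives a rational polynomial $g_0$ for which $0$ is a regular value and $\{g_0\le0\}$ is compact and homotopy equivalent to the complex. Such a polynomial can be found by exhaustive search. Indeed, regularity and compactness are decidable, triangulations are computable [20], and a homotopy equivalence of finite complexes has a finite simplicial certificate.

Take $g_1=g_0(x_1,\dots,x_5)+x_6^2$ and $h=x_6$. An algorithm as in the statement would decide whether the group is trivial, contrary to the Adian–Rabin theorem [21]. □
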